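# UNIVERSALITY OF MARKET EQUILIBRIUM WITH DIVERSE CVaR DEVIATION MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

When standard deviation is replaced by a general deviation measure, each investor still needs only one risky fund, but the fund depends on the measure. We ask how much of classical equilibrium theory remains when several measures are in use. The setting is a frictionless one-period market with a risk-free instrument, finitely many scenarios and common beliefs.

Fix any $m\ge2$ distinct finite mixtures of CVaR deviations, however close to one another. We give mean-deviation objectives and risk limits, depending only on these measures, with which $m$ investors can reproduce every exchange economy that has $m$ consumers with strictly increasing, concave, piecewise linear utilities, nonzero endowments, and a positive supply of each good. In a suitably constructed market, the equilibrium prices and holdings of designated instruments are exactly the Walrasian equilibria of that economy, up to the scale of prices.

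For investors with concave, piecewise linear utilities of mean and deviation, we also locate the limits of this complexity. With at most two polyhedral deviation measures, an exact equilibrium can be computed in polynomial time for any number of investors. With any three distinct finite CVaR mixtures, computing equilibrium prices to a prescribed number of digits is PPAD-hard. If every investor uses a pure CVaR deviation, at any level, adding one call option on the market portfolio yields a Pareto optimal equilibrium that obeys a single CAPM formula.

**Keywords:** *deviation measures, conditional value-at-risk, master fund, market equilibrium, CAPM, exchange economy, PPAD, options.*

## 1 Introduction

The classical one-fund theorem does two jobs. It simplifies the problem of each investor, and it simplifies equilibrium. Since everyone holds the same risky fund, that fund must be the market portfolio, and the CAPM follows [19]. Risk premiums are then known up to one scalar. That scalar need not be unique [2, 4], but the problem is one-dimensional however many instruments are traded.

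Rockafellar, Uryasev and Zabarankin [15] showed that the first job is still done when standard deviation gives way to a general deviation measure. Each measure has its own master funds. They cautioned against reading any of these funds as the outcome of an equilibrium for the whole market. Later they derived CAPM-like optimality conditions for each fund [16] and proved that an equilibrium exists when different measures coexist [17].

This leaves the question of what structure such an equilibrium has. One might expect a good deal. The investors agree on the probabilities, they care about only two statistics of terminal wealth, and each holds a single risky fund.

Our main result, Theorem 2, shows that these features are compatible with the full variety of piecewise linear exchange economies. Take any $m\ge2$ distinct finite mixtures of CVaR deviations. Each investor maximizes mean minus a multiple of deviation, and all but one observe a risk limit. The constants involved depend only on the measures. By changing only the instruments and initial positions, we reproduce the equilibria of any $m$-consumer economy with strictly increasing, concave, piecewise linear utilities, nonzero endowments and positive supplies. One market serves for all such divisions of the total endowment, so comparative statics are reproduced as well.

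The closest earlier results are those of Sonnenschein–Mantel–Debreu type [5], including versions for incomplete markets [8] and for the CAPM [2]. They produce prescribed aggregate behavior by constructing preferences to fit it. Here the preferences are fixed beforehand, and individual allocations are matched along with prices. The construction rests on a phenomenon pointed out in [15]: atoms in a payoff distribution can make a CVaR deviation nondifferentiable in the portfolio. We show that any difference between the measures lets us place the investors at different corners and then shape those corners independently.

Two further results mark the boundaries, for concave piecewise linear utilities of mean and deviation. The first is a threshold in the number of measures. Any three distinct finite CVaR mixtures make the computation of equilibrium to a prescribed number of digits PPAD-hard (Theorem 3). Two polyhedral measures admit an exact polynomial algorithm, with no bound on the number of investors, instruments or scenarios (Theorem 4). For exchange economies, hardness with many agents and goods is proved in [3]. Polynomial algorithms for a fixed number of goods, or a fixed number of agents with separable utilities, are given in [6]. Our hardness proof uses Mehta's simulation of circuits by linear programs [12].

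The second concerns investors with pure CVaR deviations, at any number of levels. One call option on the market portfolio, with a suitable strike, restores a CAPM and polynomial computability (Theorem 5). The division of risk into layers behind this is known from the theory of risk sharing [7, 9, 10]. What we add is that one strike supports a competitive equilibrium in the presence of wealth effects, and that it can be found efficiently.

The markets in Theorems 2 and 3 are designed for their purpose. They show what the assumptions of the theory permit, and we make no claim that they are typical.

## 2 Deviations of CVaR Type

The scenario space is always finite, and every scenario has positive probability. All data are rational. We write $X^+=\max\{X,0\}$ and $X^-=\max\{-X,0\}$.

A *deviation measure* is a sublinear functional $\mathcal D$ that is unchanged by adding constants and is positive on nonconstant random variables [15]. We call it *polyhedral* if $\mathcal D(X)$ is the maximum of $E[ZX]$ over a polytope of random variables $Z$, given by linear inequalities that may involve auxiliary variables. Mean absolute deviation and lower range are examples.

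The *CVaR deviation* at level $\alpha\in(0,1)$ is $\mathcal D_\alpha(X)=\mathrm{CVaR}_\alpha(X-EX)$. It has the representations [14, 16]

$$\mathcal D_\alpha(X)=\min_c\big\{E(X-c)+\alpha^{-1}E(X-c)^-\big\},\tag{1}$$

$$\mathcal D_\alpha(X)=\max\big\{E[ZX]\ \big|\ EZ=0,\ -(1-\alpha)/\alpha\le Z\le1\big\}.\tag{2}$$

The minimum in (1) is attained at every $\alpha$-quantile, that is, at every $c$ with $P\{X<c\}\le\alpha\le P\{X\le c\}$.

A *mixed CVaR deviation* will mean a finite convex combination of such measures. It is polyhedral. For it, $EX-s\mathcal D(X)$ is strictly increasing in $X$ when $0<s<1$, and is the negative of a coherent risk measure.

## 3 Equilibrium Framework

The market has a risk-free rate $r_0>-1$ and $n$ risky instruments with payoffs $Y=(Y_1,\dots,Y_n)$. A portfolio $x\in\mathbb R^n$ lists numbers of shares, with no sign restriction. A price vector $p$ is equivalent to the vector of *premiums*

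$$\mu=EY-(1+r_0)p.$$

Investor $j$, for $j=1,\dots,m$, has a polyhedral deviation measure $\mathcal D_j$. The initial position consists of a portfolio $a^j$ and an amount of cash, possibly negative. Its expected terminal value is denoted by $W_j$. After a self-financing trade to the portfolio $x$, terminal wealth has mean $M$ and deviation $\delta$ given by

$$M=w_j+\mu^\top x\ \text{ with }\ w_j=W_j-\mu^\top a^j,\qquad \delta=f_j(x):=\mathcal D_j(x^\top Y).\tag{3}$$

The investor maximizes a utility $U_j(M,\delta)$.

**Basic Assumptions.**

- (A1) No portfolio $x\ne0$ is risk-free.
- (A2) The market portfolio $x_M=\sum_ja^j$ is nonzero.
- (A3) Each $U_j$ is the minimum of finitely many functions $\beta(M-s\delta)+c$ with $\beta>0$ and $s>0$. These numbers $s$ are called its *slopes*.

**Definition 1** (equilibrium). *An equilibrium consists of premiums $\mu$ and portfolios $x^j$ such that each $x^j$ is optimal for investor $j$ and $\sum_jx^j=x_M$.*

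The cash market then clears automatically. Since $f_j$ is sublinear, for $s>0$ we have

$$\mu\in s\,\partial f_j(x)\iff \mu^\top x'\le sf_j(x')\text{ for all }x',\text{ with equality at }x'=x.\tag{4}$$

For $x\neq0$, this says that $x$ maximizes premium per unit of deviation. In the language of [15], $x$ is a positive multiple of a *basic fund*. If its price is positive, it rescales to a *master fund of positive type*.

Fix $s_*>0$ below all the slopes, $s^*$ above all of them, and $B>\max_jf_j(x_M)$. Define the demand for deviation by

$$\Delta_j(s,w)=\operatorname*{argmax}_{0\le\delta\le B}U_j(w+s\delta,\delta).$$

This mapping has closed graph, and its values are nonempty intervals. By A3,

$$\Delta_j(s,w)=\{0\}\ \text{ for }s\le s_*,\qquad \Delta_j(s,w)=\{B\}\ \text{ for }s\ge s^*.\tag{5}$$

**Proposition 1** (optimal portfolios).

(a) *A portfolio $x$ is optimal for investor $j$ if and only if $\mu\in s\,\partial f_j(x)$ for some $s$ in the convex hull of the slopes of the pieces of $U_j$ that are active at (3).*

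(b) *If $\mu\in s\,\partial f_j(x)$, $f_j(x)\in\Delta_j(s,w_j)$ and $f_j(x)<B$, then $x$ is optimal.*

**Proof.** The objective is a minimum of finitely many finite concave functions. It is maximized at $x$ if and only if some convex combination of the functions active at $x$ is maximized there. Up to a positive factor and a constant, these combinations are the functions $\mu^\top x'-sf_j(x')$ with $s$ as in (a).

In (b), concavity shows that $f_j(x)$ maximizes $U_j(w_j+s\delta,\delta)$ over all $\delta\ge0$. By (4), any $x'$ has utility at most $U_j(w_j+sf_j(x'),f_j(x'))$, with equality for $x'=x$. □

Following Negishi's approach [13], we consider for positive weights $s_j$ the linear program

$$\text{minimize }\sum_js_jf_j(x^j)\ \text{ subject to }\ \sum_jx^j=x_M.\tag{6}$$

Its dual maximizes $\mu^\top x_M$ over $\bigcap_js_j\partial f_j(0)$. A feasible family $(x^j)$ and a vector $\mu$ are optimal for the two problems exactly when $\mu\in s_j\partial f_j(x^j)$ for all $j$.

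Every solution of (6) has $f_j(x^j)\le f_j(x_M)<B$, by comparison with giving everything to investor $j$. Also, each $f_j(x^j)$ is affine on the solution set, because a positive combination of these convex functions is constant there.

Existence is known in a related model [17]. We include the short argument for ours.

**Proposition 2** (existence). *An equilibrium exists.*

**Proof.** Apply Kakutani's theorem to tuples $(s,\mu,x,\delta)$ with $s\in[s_*,s^*]^m$, $\mu\in s^*\partial f_1(0)$, $f_j(x^j)\le B$ and $\delta\in[0,B]^m$. The new $(x,\mu)$ is any optimal pair for (6) and its dual. The new $\delta_j$ is any member of $\Delta_j(s_j,w_j)$. The new $s_j$ is the projection of $s_j+f_j(x^j)-\delta_j$ on $[s_*,s^*]$.

At a fixed point, $\delta_j>f_j(x^j)$ would force $s_j=s_*$, and $\delta_j<f_j(x^j)$ would force $s_j=s^*$. Both contradict (5). Proposition 1(b) now applies. □

## 4 Markets with Prescribed Deviation Functions

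In this section and the next, $\mathcal D_1,\dots,\mathcal D_m$ are fixed, distinct mixed CVaR deviations, with $m\ge2$. We shall construct markets in which each investor behaves as if solving a linear program of our choice.

Write $\mathcal D_j=\sum_{l=1}^r\theta_{jl}\mathcal D_{\alpha_l}$ with common levels $\alpha_1<\dots<\alpha_r$. Necessarily $r\ge2$. Choose a distribution for a random variable $X_0$ with values $1,\dots,r$, and a number $\varepsilon_0>0$, such that

$$P\{X_0<l\}+\varepsilon_0\le\alpha_l\le P\{X_0\le l\}-\varepsilon_0\quad\text{for all }l.$$

Put $\bar D_j=\mathcal D_j(X_0)>0$, and define $\kappa^j,\tau\in\mathbb R^r$ by

$$\kappa^j_l=\frac{\theta_{jl}}{\alpha_l\bar D_j},\qquad \tau_l=\alpha_l\mathcal D_{\alpha_l}(X_0)>0.$$

Then $\tau^\top\kappa^j=1$. The vectors $\kappa^j$ are distinct, since distinct probability vectors are not proportional.

**Proposition 3** (rare perturbations). *Let $c>0$, and let $V$ satisfy $|V|\le c$, $E[V\mid X_0]=0$ and $P\{V\ne0\}\le\varepsilon_0$. Then*

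$$\mathcal D_j(cX_0+V)=\bar D_j\Big(c+\sum_l\kappa^j_l\,E[V^-;X_0=l]\Big).$$

**Proof.** The number $cl$ is an $\alpha_l$-quantile of both $cX_0$ and $cX_0+V$, so it attains the minimum in (1) for both. On an event $\{X_0=l'\}$ with $l'\ne l$, the variable $cX_0+V-cl$ does not change sign, and $V$ averages out. On $\{X_0=l\}$, its negative part is $V^-$. Hence

$$\mathcal D_{\alpha_l}(cX_0+V)=c\mathcal D_{\alpha_l}(X_0)+\alpha_l^{-1}E[V^-;X_0=l].$$

Now sum with the weights $\theta_{jl}$. □

Portfolios will have the form $x=(z,v)\in\mathbb R^m\times\mathbb R^N$. The first $m$ instruments are called *home instruments*. Let $e^j$ be the unit vectors of $\mathbb R^m$, let $e=\sum_je^j$, and write $S=e^\top z$. The payoff of $x$ will be $HSX_0+V$, where $H$ is a large constant and $V$ is assembled from pairs.

A *pair* is specified by a level $l$, a probability $\pi$ and a linear form $\psi(x)$. It consists of two scenarios split off from $\{X_0=l\}$, each of probability $\pi$, in which $V=\psi(x)/\pi$ and $V=-\psi(x)/\pi$. Outside the pairs, $V=0$. The pairs will have total probability $\varepsilon_0$, so part of each event $\{X_0=l\}$ is left over. Proposition 3 gives

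$$f_j(x)=\bar D_j\Big(HS+\sum_{\text{pairs}}\kappa^j_l|\psi(x)|\Big),\tag{7}$$

provided that $S>0$ and $|\psi(x)|\le\pi HS$ for every pair.

For each $i\le m$ and $l\le r$, there will be a *home pair* at level $l$ with probability $\pi_0=\varepsilon_0/(4mr)$ and form $H\chi^i_lz_i$. These pairs and the first term of (7) together contribute $Hf^0_j(z)$, where

$$f^0_j(z)=\bar D_j\sum_i\big(z_i+c_{ji}|z_i|\big),\qquad c_{ji}=\kappa^{j\top}\chi^i.$$

The next result is where the difference between the measures is used.

**Proposition 4** (comparative advantage). *There are vectors $\chi^i\in(0,\pi_0/2]^r$, a number $\gamma>0$ and a cube $\mathcal B=\prod_j[s_j^-,s_j^+]\subset(0,1)^m$ of side $\eta>0$, depending only on the measures, such that*

$$\sum_js_j\big[f^0_j(z^j)-f_j^0(e^j)\big]\ge\gamma\sum_j\|z^j-e^j\|_1\tag{8}$$

*whenever $s\in\mathcal B$, $\sum_jz^j=e$ and $z^j_j>0$ for all $j$.*

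**Proof.** Fix $\varepsilon_1>0$ with $\varepsilon_1\tau_l\le\pi_0/2$ for all $l$. For small $\varepsilon_2>0$, let

$$\chi^i=\varepsilon_1\tau-\varepsilon_2\kappa^i,\qquad \sigma_j=1+\varepsilon_1+\tfrac12\varepsilon_2\|\kappa^j\|_2^2.$$

Then $c_{ji}=\varepsilon_1-\varepsilon_2\kappa^{j\top}\kappa^i$, and

$$\sigma_j(1+c_{ji})-\sigma_i(1+c_{ii})=\tfrac12(1+\varepsilon_1)\varepsilon_2\|\kappa^j-\kappa^i\|_2^2+O(\varepsilon_2^2).$$

Also, $\sigma_i(1+c_{ii})-\sigma_j(1-c_{ji})$ tends to $2\varepsilon_1(1+\varepsilon_1)$ as $\varepsilon_2\to0$. For small $\varepsilon_2$, therefore, the $\chi^i$ are positive and

$$\sigma_j(1-c_{ji})<\sigma_i(1+c_{ii})<\sigma_j(1+c_{ji})\quad\text{for }i\ne j.$$

These inequalities are strict and homogeneous in $\sigma$. They thus hold with a uniform margin $2\gamma$ for $\sigma_j=s_j\bar D_j$, as $s$ ranges over some cube $\mathcal B\subset(0,1)^m$.

Substitute $z^i_i-1=-\sum_{j\ne i}z^j_i$. The left side of (8) becomes

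$$\sum_i\sum_{j\ne i}\Big[\sigma_j\big(z^j_i+c_{ji}|z^j_i|\big)-\sigma_i(1+c_{ii})z^j_i\Big]\ge2\gamma\sum_i\sum_{j\ne i}|z^j_i|.$$

The same substitution shows that this is at least the right side of (8). □

**Theorem 1** (linear programs inside a market). *Let $\ell_j$ be linear functions on $\mathbb R^N$, let $C_j\subset\mathbb R^N$ be polyhedra given by inequalities, and let $G>0$. Let $\bar v$ be such that*

$$\mathcal F=\Big\{(v^1,\dots,v^m)\ \Big|\ v^j\in C_j,\ \sum_jv^j=\bar v\Big\}$$

*is nonempty and bounded. In polynomial time one can construct numbers $\delta^0_j$ and a market with $m+N$ instruments that satisfies A1, in which the last $N$ payoffs have mean zero, and for which the following hold for every $s\in\mathcal B$.*

(a) *On $\mathcal F$ one has $f_j(e^j,v^j)=\delta_j^0+\ell_j(v^j)$.*

(b) *Suppose the portfolios $x^j=(z^j,v^j)$ sum to $(e,\bar v)$, and $(\mu^0,\nu)\in s_j\partial f_j(x^j)$ for all $j$. Then $z^j=e^j$, and*

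$$v^j\ \text{ minimizes }\ s_j\ell_j(v)-\nu^\top v\ \text{ over }C_j.\tag{9}$$

(c) *Conversely, suppose the $v^j$ sum to $\bar v$ and satisfy (9), with $\|\nu\|_\infty\le G$. Then there is a $\mu^0$ such that $(\mu^0,\nu)\in s_j\partial f_j(e^j,v^j)$ for all $j$.*

**Proof.** *Step 1: penalties.* Let $\Pi_j(v)$ be the sum of the violations of the inequalities defining $C_j$. By Hoffman's bound [18, §10.4], there is a computable constant $\Gamma_0$ of polynomial bit length with two properties. Every $v$ lies within $\ell_1$-distance $\Gamma_0\Pi_j(v)$ of $C_j$. Every family with sum $\bar v$ lies within $\ell_1$-distance $\Gamma_0\sum_j\Pi_j(v^j)$ of $\mathcal F$. Set

$$\varphi_j=\ell_j+\Gamma\Pi_j,\qquad\text{where }\ \Gamma>\frac{\Gamma_0\,(G+\max_j\|\nabla\ell_j\|_\infty)}{\min_js_j^-}.$$

Moving to a nearest feasible point then proves two facts.

- (P1) A family with sum $\bar v$ that lies outside $\mathcal F$ has a strictly larger value of $\sum_js_j\varphi_j(v^j)$ than some member of $\mathcal F$.
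- (P2) If $\|\nu\|_\infty\le G$, a solution of (9) minimizes $s_j\varphi_j(v)-\nu^\top v$ over $\mathbb R^N$.

*Step 2: auxiliary pairs.* Choose $R$ so that $\|v^j\|_\infty<R$ on $\mathcal F$. On the cube $\|v\|_\infty\le R$, a linear function differs by a constant from the positive part of an affine function. Choose a level $l(j)$ with $\kappa^j_{l(j)}>0$. On that cube we can then write

$$\varphi_j(v)=\text{const}+2\bar D_j\kappa^j_{l(j)}\sum(g^\top v+g_0)^+,$$

with one term for $\ell_j$ and one for each inequality of $C_j$.

For each term, take $T\ge R\|g\|_1+|g_0|$ and introduce two pairs at level $l(j)$, with the forms

$$g^\top v+g_0z_j-T(S-z_j)\qquad\text{and}\qquad g^\top v+g_0z_j+TS.$$

The auxiliary pairs of all the investors share the probability $\varepsilon_0/2$ equally.

Let $v$ be in the cube. At $z=e^j$, the absolute values of the two forms add up to $2(g^\top v+g_0)^++T$. At $z=e^i$ with $i\ne j$, they add up to $2T$. Thus the pairs built for one investor contribute only a constant at the home position of any other.

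*Step 3: the choice of $H$.* Let $\mathcal N$ be the open set of families with $\|z^j-e^j\|_1<1/4$ and $\|v^j\|_\infty<R$ for all $j$. The portfolios in such families have $S>3/4$ and $|z_i|\le2S$, so the home pairs satisfy the proviso of (7). The auxiliary forms do not involve $H$, so they satisfy it too when $H$ is large. Hence there are constants $\delta^0_j$ with

$$f_j(e^j,v)=\delta_j^0+\varphi_j(v)\quad\text{for }\|v\|_\infty<R.\tag{10}$$

This gives (a).

We also require $H\gamma$ to exceed the $\ell_1$-Lipschitz constant in $z$ of the auxiliary part of (7), for every $j$. By (8), every family in $\mathcal N$ with $\sum_jz^j=e$ then satisfies

$$\Phi:=\sum_js_jf_j(z^j,v^j)\ge\sum_js_j\big[\delta_j^0+\varphi_j(v^j)\big],\tag{11}$$

with equality exactly when $z^j=e^j$ for all $j$. All the constants chosen have polynomial bit length.

To check A1, consider a risk-free portfolio. The scenarios outside the pairs show that $S=0$ and that its payoff is zero. All the forms therefore vanish. The home pairs give $z=0$, and the auxiliary pairs show that $v$ is orthogonal to every constraint normal. Any multiple of $v$ can then be added to $v^1$ and subtracted from $v^2$ without leaving $\mathcal F$. Since $\mathcal F$ is bounded, $v=0$.

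*Step 4: proof of (b).* Let $\mathcal F^*$ consist of the families $(e^j,v^j)$ with $(v^j)\in\mathcal F$. It is a compact convex subset of $\mathcal N$. By (11) and (P1), every family in $\mathcal N\setminus\mathcal F^*$ with sum $(e,\bar v)$ has $\Phi>\min_{\mathcal F^*}\Phi$.

The family in (b) minimizes $\Phi$ among all families with that sum. Suppose it lay outside $\mathcal F^*$, and join it to a minimizer of $\Phi$ on $\mathcal F^*$. By convexity, $\Phi\le\min_{\mathcal F^*}\Phi$ on this segment. But the segment meets $\mathcal N\setminus\mathcal F^*$, which is a contradiction.

So the family lies in $\mathcal F^*$. By (10), $v^j$ is a local, hence global, minimizer of $s_j\varphi_j(v)-\nu^\top v$. This implies (9).

*Step 5: proof of (c).* By (11) and (P2), the family $(e^j,v^j)$ minimizes $\Phi-\sum_j\nu^\top v^j$ on $\mathcal N$ subject only to $\sum_jz^j=e$. By convexity it does so globally. Take for $\mu^0$ a Lagrange multiplier of this linear constraint. □

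## 5 Reproduction of Exchange Economies

We now fix the preferences. With the cube $\mathcal B$ of Proposition 4, let

$$U_j(M,\delta)=M-s_j^-\delta-\beta\,(s_j^+\delta-M)^+\ \ (j<m),\qquad U_m(M,\delta)=M-s_m^-\delta.\tag{12}$$

Each investor maximizes a monotone mean-deviation criterion. For $j<m$, this is subject to the coherent risk limit $s_j^+\mathcal D_j(X)-EX\le0$ on terminal wealth $X$, with violations penalized at the rate $\beta>0$. In this section we also allow $\beta=\infty$, meaning that the limit is a hard constraint. The preferences then depend on nothing but the measures.

For $j<m$, write $A_j=M-s_j^+\delta$ for the slack in the limit, and put $\lambda_j=s_j^+-s_j$. When $\beta$ is finite, Proposition 1(a) says that $x^j$ is optimal if and only if $\mu\in s_j\partial f_j(x^j)$ for some $s_j$ with

$$\frac\eta{1+\beta}\le\lambda_j\le\eta,\qquad A_j>0\Rightarrow\lambda_j=\eta,\qquad A_j<0\Rightarrow\lambda_j=\frac\eta{1+\beta}.\tag{13}$$

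For investor $m$ the requirement is $s_m=s_m^-$. When $\beta=\infty$, these conditions remain necessary, with $\eta/(1+\beta)=0$, by the Fritz John multiplier rule. In every case $s\in\mathcal B$.

**Definition 2** (exchange economy). *An exchange economy has $d$ goods in supply $\bar b\in(0,\infty)^d$ and $m$ consumers. Their utilities $u_j$ on $\mathbb R^d_+$ are minima of finitely many affine functions with strictly positive gradients. A division is a family of nonzero endowments $b^j\ge0$ with sum $\bar b$. A Walrasian equilibrium consists of prices $q$ and bundles $h^j$ with sum $\bar b$, such that $h^j$ maximizes $u_j$ over $\{h\ge0\mid q^\top h\le q^\top b^j\}$.*

After rescaling and shifting the utilities, we may assume that $u_j(0)=0$ and that all entries of the gradients lie in an interval $[1,L]$.

**Theorem 2** (universality). *Fix $m\ge2$ distinct mixed CVaR deviations. From any exchange economy as in Definition 2, one can construct in polynomial time a market with $d+2m$ risky instruments, $d$ of them designated, together with initial cash amounts, that has the following property.*

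*Take any division $(b^j)$. Let investor $j$ start with that cash, one unit of home instrument $j$, and the holding $b^j$ of the designated instruments. Let the preferences be (12), with any $\beta\in[4L^2,\infty]$. Then:*

(a) *In every equilibrium, the prices and holdings of the designated instruments form a Walrasian equilibrium.*

(b) *Every Walrasian equilibrium arises in this way, after its prices are multiplied by a positive constant.*

**Proof.** We use Theorem 1 with $v=(h,y)\in\mathbb R^d\times\mathbb R^m$, $\bar v=(\bar b,0)$ and $G=L$. The coordinates $h$ are the designated instruments. The coordinate $y_j$ will record the utility of consumer $j$.

Let $C_j$ be defined by $h\ge0$, $0\le y_j\le u_j(h)$ and $y_i=0$ for $i\neq j$, with two exceptions. In $C_m$ the coordinates $y_1,\dots,y_{m-1}$ are free, and in $C_1$ the coordinate $y_m$ is free. Each $y_i$ is free for exactly one investor, so $\mathcal F$ is bounded. It is clearly nonempty. Put $\lambda_m=\eta/(2L)$ and

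$$\ell_j(v)=y_j\ \ (j<m),\qquad s_m^-\ell_m(v)=\sum_{i<m}s_i^+y_i-\lambda_my_m.$$

Choose the cash so that $W_j=s_j^+\delta^0_j$. This does not depend on the division, because the designated payoffs have mean zero.

Let $s_m=s_m^-$. The free coordinates show that the problems (9) can all have solutions only if

$$\nu=(-q,\ s_1^+,\dots,s_{m-1}^+,\ 0)\quad\text{for some }q\in\mathbb R^d.\tag{14}$$

The designated instruments then have prices $q/(1+r_0)$. For every $j$, the objective in (9) becomes $q^\top h-\lambda_jy_j$. Thus (9) implies

$$h^j\ \text{ maximizes }\ \lambda_ju_j(h)-q^\top h\ \text{ over }h\ge0.\tag{15}$$

Conversely, (14) and (15) give (9) for any $v^j\in C_j$ with $y^j_j=u_j(h^j)$.

On $\mathcal F$, formula (3) and Theorem 1(a) give, for $j<m$,

$$M=W_j+q^\top(b^j-h^j)+s_j^+y^j_j,\qquad \delta=\delta_j^0+y^j_j.$$

Therefore

$$A_j=q^\top(b^j-h^j).\tag{16}$$

The slack in the investor's risk limit is the consumer's unspent income. Define $A_m$ by (16) as well, so that $\sum_jA_j=0$.

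Finally, varying one coordinate in (15) shows that

$$q_i\ge\lambda_j\ \text{ for all }i,\qquad q_i\le L\lambda_j\ \text{ if }h^j_i>0.\tag{17}$$

In particular, all $q_i\ge\lambda_m>0$. Moreover, if $L\lambda_j<\lambda_k$ for some $k$, then $h^j=0$ and hence $A_j>0$.

(a) In an equilibrium, (13) and Theorem 1(b) yield (14)–(17). Suppose $A_j<0$ for some $j<m$. Then $L\lambda_j=L\eta/(1+\beta)<\lambda_m$, which forces $A_j>0$. So $A_j\ge0$ for all $j<m$.

Suppose next that $A_j>0$ for some $j<m$. Then $\lambda_j=\eta>L\lambda_m$, so $A_m>0$. This contradicts $\sum_jA_j=0$.

Hence all the $A_j$ vanish. It follows that $h^j\ne0$, and so $\lambda_j>0$ by (17). By (15), $h^j$ is optimal in the budget set of consumer $j$.

(b) In a Walrasian equilibrium, prices are strictly positive and the positive incomes are fully spent. Slater's condition gives multipliers $\lambda_j>0$ satisfying (15). Rescale $q$ and the multipliers so that $\lambda_m=\eta/(2L)$.

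Every $h^j$ is nonzero, so (17) puts each $\lambda_j$ in $[\eta/(2L^2),\eta/2]$. Every good is consumed, so (17) also gives $\|q\|_\infty\le L$. Define $\nu$ by (14), set $y^j_j=u_j(h^j)$, and choose the free coordinates to clear the market.

Theorem 1(c) supplies the premiums of the home instruments. Conditions (13) hold with $A_j=0$, so we have an equilibrium for every finite $\beta\ge4L^2$. The portfolios respect the risk limits, so they are optimal for $\beta=\infty$ as well. □

For example, two investors with the levels $0.05$ and $0.051$ can reproduce every two-consumer economy of Definition 2, with any number of goods. Some wealth effect is indispensable. If $\beta$ were $0$, the equilibria would be the optimal pairs of the single program (6), whatever the initial positions.

Short positions and negative payoffs are inessential. Rebundle the instruments through the invertible change of coordinates that adds a large multiple of $S$ to every coordinate of $x$. All initial and equilibrium holdings become positive, since they are bounded and have $S=1$. Then add constants to make all payoffs positive, adjusting the initial cash to preserve $W_j$. The equilibria are carried along by these changes, and prices must now be positive by monotonicity. Every investor then holds a long-only master fund of positive type.

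## 6 Threshold in the Number of Deviation Measures

By the *pricing problem* we mean the following. Given a market and investors satisfying A1–A3, and an integer $k$ in unary, find a vector within $2^{-k}$ of the premium vector of some equilibrium.

We use a theorem of Mehta [12, Theorem 14]. It is PPAD-hard to find a fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a circuit built from rational constants, sums, maxima and rational multiples. Since $\max\{a,b\}=a+(b-a)^+$, such a circuit can be rewritten in polynomial time as

$$g_i=L_i(t,g_1,\dots,g_{i-1})^+\ \ (i=1,\dots,N),\qquad F(t)=(g_{N-1},g_N),\tag{18}$$

with affine functions $L_i$.

**Theorem 3** (three measures). *For any three distinct mixed CVaR deviations, the pricing problem is PPAD-hard. This holds already for three investors with the fixed preferences (12) and $\beta=1$.*

**Proof.** Let $\Lambda\ge1$ bound the absolute values of the coefficients in (18), and let $\Lambda_{ki}$ be the coefficient of $g_i$ in $L_k$. For a small $\varepsilon>0$, put $c_i=\varepsilon(2\Lambda+1)^{-i}$.

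We apply Theorem 1 in $\mathbb R^{2+N}$. Write the premiums as $\nu=(\nu_1,\nu_2,g)$, and put $t_j=2(\nu_j-s_j^-)/\eta$. Define vectors $o^i$ and numbers $d_i$ by the identity

$$d_i-\nu^\top o^i=g_i-L_i(t,g).$$

The $o^i$ are linearly independent, because (18) is triangular. Take $\bar v=(0,0,-c)$ and

$$\begin{aligned}
C_1&=\{(y_1,0,-\zeta)\mid y_1\in\mathbb R,\ \zeta\ge0\},&\quad\ell_1&=y_1,\\
C_2&=\{(0,y_2,0)\mid y_2\in\mathbb R\},&\ell_2&=y_2,\\
C_3&=\Big\{\sum_i\xi_io^i\ \Big|\ \xi\ge0\Big\},&s_3^-\ell_3&=\sum_i\xi_id_i.
\end{aligned}$$

On $\mathcal F$ we have $\xi_i+\zeta_i=c_i+\sum_{k>i}\Lambda_{ki}\xi_k$. Since $2\Lambda\sum_{k>i}c_k<c_i$, downward induction gives

$$0<\xi_i+\zeta_i<2c_i.\tag{19}$$

Clearing the first two coordinates then gives $|y_j|\le(2\Lambda/\eta)\sum_i2c_i\le2\varepsilon/\eta$. Thus $\mathcal F$ is bounded. It contains a point with $\xi=0$.

Give investor $j$ an initial portfolio $(e^j,\tilde a^j)$. For $j=1,2$, choose $\tilde a^j$ and $W_j$ so that, identically in $\nu$,

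$$W_j-s_j^+\delta_j^0-\nu^\top\tilde a^j=t_j-g_{N-2+j}.$$

Let $\tilde a^3=\bar v-\tilde a^1-\tilde a^2$.

In any equilibrium, (9) holds. It gives $\nu_j=s_j$ for $j=1,2$, so $t\in[0,1]^2$ by (13). It also gives $g_i\ge0$, with equality if $\zeta_i>0$, and $g_i\ge L_i$, with equality if $\xi_i>0$. By (19), the premiums $g$ therefore satisfy (18).

Also $\nu^\top v^j=s_jy_j$ for $j=1,2$, so

$$A_j=t_j-F_j(t)-\lambda_jy_j,\qquad|\lambda_jy_j|\le2\varepsilon.$$

By (13), $A_j>0$ implies $t_j=0$, and $A_j<0$ implies $t_j=1$. Since $0\le F_j(t)\le1$, in every case $|F_j(t)-t_j|\le2\varepsilon$.

The Lipschitz constant of $F$ has polynomial bit length. A solution of the pricing problem with enough digits therefore yields a rational $t'\in[0,1]^2$ with $\|F(t')-t'\|_\infty\le3\varepsilon$.

The signs of the $L_i$ at $t'$ determine a polyhedron containing $t'$ on which $F$ is affine. Minimizing $\|F(t)-t\|_\infty$ over its intersection with the square is a linear program. The optimal value is either $0$ or at least $2^{-P}$, where $P$ is polynomial in the size of the circuit. Taking $\varepsilon=2^{-P-2}$, we obtain an exact fixed point. □

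With two measures, the one-fund theorem reduces equilibrium to a problem in the plane. That alone is not enough, as Mehta's theorem shows. The additional fact we use is that premiums are linear along rays in the plane of weights.

We need standard results of real algebraic geometry [1]. With a bounded number of variables, one can list the sign patterns of a family of polynomials, eliminate quantifiers, and find an algebraic point in a nonempty semialgebraic set. The time is polynomial in the number, degrees and bit lengths of the polynomials. Consequently, a positive number defined by such a formula is at least $2^{-P}$, with $P$ polynomial in those quantities.

**Proposition 5** (demand over a plane). *Let the $s_j$ and $w_j$ be polynomials of degree at most two in a point of $\mathbb R^2$. In polynomial time one can partition the plane into semialgebraic sets on each of which the endpoints of all the intervals $\Delta_j(s_j,w_j)$ are rational functions of bounded degree.*

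**Proof.** An endpoint is $0$, $B$, or the crossing point of two nonparallel pieces of $\delta\mapsto U_j(w_j+s_j\delta,\delta)$. These candidates are ratios of polynomials of degree at most two. Which of them are the endpoints is decided by comparing the candidates and their utilities, hence by the signs of polynomially many polynomials of bounded degree. List the sign patterns for all the investors together. □

Sums of endpoints therefore have descriptions of polynomial size too.

**Theorem 4** (two measures). *Assume A1–A3, and suppose that at most two polyhedral deviation measures are in use. An exact equilibrium, given by real algebraic numbers, can be computed in polynomial time. The numbers of investors, instruments and scenarios are unrestricted.*

**Proof.** Suppose first that there are two nonempty classes of investors. In this proof, $f_1$ and $f_2$ denote the deviation functions of the classes.

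*Step 1: a path of premiums.* Consider (6) for the two classes with weights $(t,1-t)$, where $t\in[t_0,1-t_0]$ and $t_0=s_*/(4s^*)$. Let $\mu(t)$ be the lexicographically largest dual solution. It is computable by linear programming.

The dual feasible sets are the fibers over $t$ of a polytope whose vertices have polynomial bit length. The fibers vary continuously and have only finitely many edge directions. Hence $\mu(t)$ is the unique maximizer of a single perturbed linear objective, and it is continuous in $t$. It is a vertex of its fiber, so its graph runs along edges of the polytope. Thus $\mu(t)$ is piecewise affine, and its breakpoints are rationals with denominators at most a computable $N_0$ of polynomial bit length. We do not enumerate them.

*Step 2: labels.* A *column* is a value of $t$ together with a primal solution $(x^1,x^2)$. For $\rho\in[s_*,s^*/t_0]$, put $(s_1,s_2)=\rho(t,1-t)$ and $\mu=\rho\mu(t)$. Define the intervals

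$$I_k=\sum_{j\in\text{class }k}\Delta_j(s_k,w_j)-f_k(x^k),\qquad k=1,2.$$

If both contain $0$, choose $\delta_j\in\Delta_j$ with class sums $f_k(x^k)$, and divide $x^k$ within class $k$ in proportion to the $\delta_j$. By Proposition 1(b), this is an equilibrium.

Give a point the label 1 if $\min I_1>0$. Otherwise give it the label 2 if $\min I_2>0$, and the label 0 in the remaining case. By (5), every column has label 0 at the lowest $\rho$ and label 1 at the highest.

Place a uniform grid on the range of $\rho$, with mesh at most $s^*$, to be specified in Step 4. The *parity* of a column is that of the number of adjacent grid points labeled 0 and 1, in either order.

Along a column, $s_k$ and $w_j$ are affine in $\rho$. By Proposition 5, the label changes only at polynomially many computable algebraic numbers. Locating them in the grid gives the parity in polynomial time, even if the mesh is exponentially small.

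At $t=t_0$, label 1 requires $\rho>4s^*$, while label 0 requires $\rho<2s^*$. The parity is even. At $t=1-t_0$, label 2 would require $\rho>4s^*$, but there the label is 1. Only the labels 0 and 1 occur, and the parity is odd.

*Step 3: bisection.* Bisect in $t$, computing one column at each midpoint. We reach two columns of different parity at values $t_a<t_b$ with $t_b-t_a<N_0^{-2}$.

The open interval contains at most one rational with denominator at most $N_0$, and continued fractions find it. Call it $t_c$, or let $t_c$ be the midpoint if there is none. Then $\mu(t)$ and the optimal value are affine on $[t_a,t_c]$ and on $[t_c,t_b]$. A primal solution at the midpoint of either interval is optimal throughout it. Indeed, its cost is an affine function of $t$ that majorizes the optimal value and touches it at an interior point.

The two columns can therefore be joined by a path of columns with five segments. Two segments vary $t$ with a fixed primal solution. The other three interpolate between primal solutions at $t_a$, $t_c$ and $t_b$. On each segment, $t$, $\mu(t)$ and the $f_k(x^k)$ are affine in the path parameter. The bit length of this path has a polynomial bound that does not depend on the mesh.

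*Step 4: an exact zero.* In the rectangle formed by the path parameter and $\rho$, consider the four compact sets

$$\{\min I_k\le0\},\qquad\{\max I_k\ge0\},\qquad k=1,2.$$

By Proposition 5, they have descriptions of polynomial size. If they have no common point, any set that meets all four has diameter at least $2^{-P}$, where the polynomial bound $P$ does not depend on the mesh. Choose the mesh in advance to be below $2^{-P-1}$, and subdivide the path parameter at least as finely.

The boundary of the rectangle has an odd number of grid edges labeled 0 and 1. So does some cell, and that cell must carry all three labels. It therefore meets all four sets. Hence the four sets have a common point, which we can find in polynomial time from their descriptions. At that point $0\in I_1$ and $0\in I_2$.

If there is only one class, take a rational $\bar\mu\in\partial f_1(x_M)$ and put $\mu=s\bar\mu$. Let $I=\sum_j\Delta_j(s,w_j)-f_1(x_M)$. The closed sets $\{\min I\le0\}$ and $\{\max I\ge0\}$ cover $[s_*,s^*]$, and both are nonempty by (5). They therefore meet, and a common point is found in the same way. □

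## 7 One Option and a Single CAPM

In [15], options appear as a source of nondifferentiability. They can also simplify equilibrium. Let $X_M=x_M^\top Y$. A call on the market portfolio with strike $K$ pays $(X_M-K)^+$. A *covered call*, meaning the market portfolio less one call, pays $K-(X_M-K)^-$. We do not require A1 of the market after the call is added.

**Theorem 5** (equilibrium with one option). *Assume A1–A3, and let each investor $j$ use a pure CVaR deviation $\mathcal D_{\alpha_j}$, with any number of distinct levels. There are a level $\alpha$ and an $\alpha$-quantile $K$ of $X_M$ such that the market, enlarged by the call with strike $K$ in zero net supply, has an equilibrium with the following properties.*

(a) *The market portfolio is a positive multiple of a basic fund for $\mathcal D_\alpha$. For a maximizer $Z_M$ in (2) at $X_M$,*

$$\mu_i=\frac{E[Z_MY_i]}{\mathcal D_\alpha(X_M)}\,\mu^\top x_M,\qquad i=1,\dots,n.$$

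(b) *Up to risk-free positions, investors with $\alpha_j<\alpha$ hold only calls, those with $\alpha_j>\alpha$ hold only covered calls, and those with $\alpha_j=\alpha$ hold a combination of the two.*

(c) *The allocation is Pareto optimal among all divisions of total terminal wealth into random variables, whether traded or not.*

*The strike and the equilibrium can be computed exactly in polynomial time.*

**Proof.** Let $k_j=(1-\alpha_j)/\alpha_j$. Enlarge $B$ so that it exceeds $(1+\max_jk_j)(\max X_M-\min X_M)$. Consider the square of parameters

$$s_*\min\{1,\min_jk_j\}\le\sigma,\sigma'\le s^*\max\{1,\max_jk_j\}.$$

Put $\alpha=\sigma/(\sigma+\sigma')$, and let $K$ be an $\alpha$-quantile of $X_M$.

Let $Z$ equal $\sigma$ on $\{X_M>K\}$ and $-\sigma'$ on $\{X_M<K\}$. On $\{X_M=K\}$, give it the constant value in $[-\sigma',\sigma]$ for which $EZ=0$. This $Z$ does not depend on the choice of quantile, and it is continuous and piecewise linear in $(\sigma,\sigma')$. Assign to every payoff $X$ the premium $E[ZX]$. This determines the $w_j$.

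Put $s_j=\max\{\sigma,\sigma'/k_j\}$. Then $s_j=\sigma$ when $\alpha_j\le\alpha$, and $s_j=\sigma'/k_j$ when $\alpha_j\ge\alpha$. By (2),

$$E[ZX]\le s_j\mathcal D_{\alpha_j}(X)\quad\text{for every }X.\tag{20}$$

Now let $X=c(X_M-K)^+-c'(X_M-K)^-$ with $c,c'\ge0$, and write $\xi=EX^+$ and $\xi'=EX^-$. Suppose that

$$\xi'=0\ \text{ if }\alpha_j<\alpha,\qquad\xi=0\ \text{ if }\alpha_j>\alpha.\tag{21}$$

Then $E[ZX]=\sigma\xi+\sigma'\xi'=s_j(\xi+k_j\xi')$. Evaluating the expression in (1) at $0$ gives $\mathcal D_{\alpha_j}(X)\le\xi+k_j\xi'$. Hence equality holds both here and in (20).

Let $\mathcal S_j$ be the set of $(\xi,\xi')\ge0$ that satisfy (21) and $\xi+k_j\xi'\in\Delta_j(s_j,w_j)$. Define the excess demand

$$\mathcal E(\sigma,\sigma')=\sum_j\mathcal S_j-\Big\{\big(E(X_M-K)^+,\,E(X_M-K)^-\big)\ \Big|\ K\text{ an }\alpha\text{-quantile}\Big\}.$$

This mapping is bounded and has closed graph. Its values are nonempty and convex, since both expectations are affine in $K$ on the interval of quantiles. By Kakutani's theorem, there are a point of the square and an element of $\mathcal E$ at that point with the following property. A component can be positive only if the corresponding parameter is at its lower bound, and negative only if it is at its upper bound.

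If $\sigma$ is at its lower bound, every investor allowed to have $\xi>0$ has $s_j\le s_*$ and demands nothing. The same holds for $\sigma'$ and $\xi'$. So neither component is positive. By the choice of $B$, it follows that $\xi_j+k_j\xi_j'<B$ for every $j$. If either parameter were at its upper bound, we would have $s_j\ge s^*$, contradicting (5). The excess demand is therefore zero.

Divide one call among the investors in proportion to the $\xi_j$, and one covered call in proportion to the $\xi_j'$. If either total is zero, that payoff is risk-free and may be divided arbitrarily. The market clears. By (20) and the argument of Proposition 1(b), each position is optimal even among all random variables $X$ with $EX-E[ZX]\le w_j$. This proves that we have an equilibrium satisfying (b).

A terminal wealth $X$ that is at least as good for investor $j$ must have $EX-E[ZX]\ge w_j$, with strict inequality if it is better. Summing over $j$ proves (c).

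For (a), take $Z_M=Z/\sigma$. It is feasible in (2) at level $\alpha$, and $E[Z_MX_M]$ equals the expression in (1) at $c=K$. So it is a maximizer, and the premium of $x_M$ is $\sigma\mathcal D_\alpha(X_M)$. Both assertions follow.

For the computation, cut the square along the rays where $\alpha$ equals some $\alpha_j$ or a value of the distribution function of $X_M$. On each ray and each sector, the $s_j$ and $w_j$ are affine, so Proposition 5 applies. Aggregate the investors into the three groups in (b), noting that those with $\alpha_j=\alpha$ share one value of $k_j$. The condition $0\in\mathcal E$ becomes a formula of polynomial size in a bounded number of variables, and it can be solved in polynomial time. □

The investors who look furthest into the tail hold the call and cash, which is a form of portfolio insurance; compare Leland [11] for expected utility. The level $\alpha$ that prices the market is determined in equilibrium.

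## 8 Conclusions

The one-fund theorem survives the passage to general deviation measures, but by itself it no longer makes equilibrium simple. With distinct finite mixtures of CVaR deviations and fixed objectives and risk limits, a frictionless market can reproduce every exchange economy in the piecewise linear class of Definition 2.

For piecewise linear utilities of mean and deviation, structure returns in two situations. If only two polyhedral measures are present, equilibrium is computable in polynomial time, and this number cannot be raised unless PPAD problems are solvable in polynomial time. If the measures are pure CVaR deviations, one option on the market portfolio lets two risky funds serve all investors under a single pricing formula.

Our construction relies on the corners of finite CVaR mixtures. Whether smooth measures such as standard semideviation admit a comparable universality theorem remains open.

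## References

[1] S. BASU, R. POLLACK, M.-F. ROY, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[2] J.-M. BOTTAZZI, T. HENS, A. LÖFFLER, Market Demand Functions in the Capital Asset Pricing Model, *Journal of Economic Theory* **79** (1998), 192–206.

[3] X. CHEN, D. DAI, Y. DU, S.-H. TENG, Settling the Complexity of Arrow–Debreu Equilibria in Markets with Additively Separable Utilities, *Proceedings of FOCS*, 2009.

[4] R.-A. DANA, Existence, Uniqueness and Determinacy of Equilibrium in C.A.P.M. with a Riskless Asset, *Journal of Mathematical Economics* **32** (1999), 167–175.

[5] G. DEBREU, Excess Demand Functions, *Journal of Mathematical Economics* **1** (1974), 15–21.

[6] N.R. DEVANUR, R. KANNAN, Market Equilibria in Polynomial Time for Fixed Number of Goods or Agents, *Proceedings of FOCS*, 2008.

[7] B. GRECHUK, A. MOLYBOHA, M. ZABARANKIN, Cooperative Games with General Deviation Measures, *Mathematical Finance* **23** (2013), 339–365.

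[8] T. HENS, An Extension of Mantel (1976) to Incomplete Markets, *Journal of Mathematical Economics* **36** (2001), 141–149.

[9] E. JOUINI, W. SCHACHERMAYER, N. TOUZI, Optimal Risk Sharing for Law Invariant Monetary Utility Functions, *Mathematical Finance* **18** (2008), 269–292.

[10] J.-G. LAUZIER, L. LIN, R. WANG, Risk Sharing, Measuring Variability, and Distortion Riskmetrics, arXiv:2302.04034 (2023).

[11] H.E. LELAND, Who Should Buy Portfolio Insurance?, *The Journal of Finance* **35** (1980), 581–594.

[12] R. MEHTA, Constant Rank Bimatrix Games are PPAD-hard, *Proceedings of STOC*, 2014; arXiv:1402.3350.

[13] T. NEGISHI, Welfare Economics and Existence of an Equilibrium for a Competitive Economy, *Metroeconomica* **12** (1960), 92–97.

[14] R.T. ROCKAFELLAR, S. URYASEV, Conditional Value-at-Risk for General Loss Distributions, *Journal of Banking and Finance* **26** (2002), 1443–1471.

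[15] R.T. ROCKAFELLAR, S. URYASEV, M. ZABARANKIN, Master Funds in Portfolio Analysis with General Deviation Measures, *Journal of Banking and Finance* **30** (2006), 743–778.

[16] R.T. ROCKAFELLAR, S. URYASEV, M. ZABARANKIN, Optimality Conditions in Portfolio Analysis with General Deviation Measures, *Mathematical Programming* **108** (2006), 515–540.

[17] R.T. ROCKAFELLAR, S. URYASEV, M. ZABARANKIN, Equilibrium with Investors Using a Diversity of Deviation Measures, *Journal of Banking and Finance* **31** (2007), 3251–3268.

[18] A. SCHRIJVER, *Theory of Linear and Integer Programming*, Wiley, 1986.

[19] W.F. SHARPE, Capital Asset Prices: A Theory of Market Equilibrium under Conditions of Risk, *The Journal of Finance* **19** (1964), 425–442.
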